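\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,bbm,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dBW}{d_{BW}}
\DeclareMathOperator{\Li}{L}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spa}{span}

\title[Bures--Wasserstein stability in every rank]{Bures--Wasserstein Stability of Phase Retrieval in Every Rank: Characterization and Optimal Output Dimension}
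\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\'avez-Dom\'inguez and Isu proved that if a positive super operator is injective on the positive semidefinite operators of rank at most $k$, then recovery is Lipschitz stable in the Bures--Wasserstein distance for $k=1$, and $\frac12$-H\"older stable on bounded sets for $k>1$. For every $k$ we characterize the positive super operators for which recovery is Lipschitz stable, with two-sided bounds on the constant that are independent of the dimensions. We also characterize those for which the exponent $\frac12$ is optimal. Both criteria are stated in terms of the phase retrievability of certain quotients of the super operator.

We then show that, for inputs of dimension $n$, the least output dimension that allows Lipschitz stability is of order $\min\{n,k\sqrt n\}$, although order $\sqrt{kn}$ suffices for injectivity. Below this order no positive super operator has a H\"older exponent better than $\frac12$. At this order there are quantum channels that preserve all Bures--Wasserstein distances in rank at most $k$ up to a factor $1-\varepsilon$.
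\end{abstract}

\maketitle

\section{Introduction}

When a quantum state passes through a channel, one may ask whether the output determines the input, and how much an error in the output can be magnified when the input is reconstructed. The first question is algebraic. The answer to the second depends on how errors are measured. This paper concerns the Bures--Wasserstein distance $\dBW$, the metric defined by the quantum fidelity.

This is also the distance used in classical phase retrieval. There a vector $x$ is to be recovered, up to a unimodular scalar, from the numbers $|\pair{y_a}{x}|$, and in finite dimensions injectivity already implies Lipschitz stability \cite{BCMN,CCD}. The two distances compared in that result are the values of $\dBW$ on rank-one operators and on diagonal operators. Ch\'avez-Dom\'inguez and Isu \cite{CDI} extended the problem to positive super operators $\Phi:\Li(\cX)\to\Li(\cY)$ and to the set $\cP_k$ of positive semidefinite operators of rank at most $k$. They showed that injectivity on $\cP_k$ implies Lipschitz stability in the trace norm \cite[Thm.~7.9]{CDI}. For $\dBW$ they obtained Lipschitz stability when $k=1$ \cite[Thm.~9.4]{CDI}, and $\frac12$-H\"older stability on bounded sets when $k>1$ \cite[Cor.~9.3]{CDI}.

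Lipschitz stability can fail when $k>1$. Balan and Dock \cite[Thm.~4.9]{BD} proved that it fails for measurements. On the set of all states, Belzig, Gao, Smith and Wu \cite{BGSW} showed that a non-unitary channel with $\dim\cY\le\dim\cX$ satisfies no reverse data processing inequality for the relative entropy, and \cite{IWBS} extends this to monotone $f$-divergences. Other recent stability results concern norm distances in rank $k$ \cite{SX} and operator measurements in rank one \cite{NPSY}. These works do not determine which super operators are stable for $\dBW$ when $k>1$, or how far a stable one can reduce the dimension. We answer both questions, over the real and the complex numbers.

Our criteria use the following construction. For a subspace $V\subseteq\cX$, let $P_V$ be the projection onto $V$ and $Q_V$ the projection onto $\ker\Phi(P_V)$. The \emph{quotient} of $\Phi$ by $V$ is the map $\Phi_V=Q_V\Phi(\cdot)Q_V$, regarded as a super operator on $\Li(V^\perp)$. Let $\kappa_k(\Phi,V)$ be its lower Lipschitz constant, for the trace norm, on positive semidefinite operators of rank at most $k-\dim V$. Let $\kappa_k(\Phi)$ be the infimum of these numbers over $\dim V<k$. The choice $V=\{0\}$ gives the constant studied in \cite{CDI}. We write $n=\dim\cX$ and $q=\dim\cY$, and we scale $\Phi$ so that it does not increase the trace. Our results are as follows.

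\begin{enumerate}[(a)]
\item For every positive $\Phi$ and every $1\le k\le n$ (Theorem \ref{thm:lip}),
\[
\frac{\kappa_k(\Phi)^2}{25k}\le\inf_{\substack{\rho,\sigma\in\cP_k\\ \rho\ne\sigma}}\frac{\dBW(\Phi(\rho),\Phi(\sigma))}{\dBW(\rho,\sigma)}\le\sqrt{\kappa_k(\Phi)}.
\]
So $\Phi$ is Lipschitz stable exactly when its quotients are uniformly phase retrievable. For $k=1$ the only quotient is $\Phi$ itself, and we recover \cite[Thm.~9.4]{CDI} up to the value of the constant.

\item The exponent $\frac12$ in \cite[Cor.~9.3]{CDI} can be improved exactly when each quotient is phase retrievable, with no uniformity required (Theorem \ref{thm:holder}). This condition is equivalent to Lipschitz stability for $k=n$ (Corollary \ref{cor:full}), but not in general (Proposition \ref{prop:example}).

\item If a positive super operator is stable on $\cP_k$ with any exponent larger than $\frac12$, then $q\ge\min\{n,k\sqrt n/5\}$ (Theorem \ref{thm:lower}). In contrast, \cite[Thm.~6.7]{CDI} gives channels that are injective on $\cP_k$, and hence stable in the trace norm, with $q$ about $\sqrt{8k(n-k)}$.

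\item The bound in (c) has the right order. Lipschitz stable quantum channels exist when $q\ge(2k+1)\lceil\sqrt n\,\rceil$ (Theorem \ref{thm:generic}). When $q\ge C\varepsilon^{-5/2}k\sqrt n$, a random channel preserves all distances on $\cP_k$ up to a factor $1-\varepsilon$ (Theorem \ref{thm:isometry}).
\end{enumerate}

The closest precedents for (d) come from quantum identification \cite{Winter,HW} and universal subspace error correction \cite{HP}. Those guarantees have an additive error, so they give no lower Lipschitz bound for nearby states. Harrow, Montanaro and Short \cite{HMS} obtained a multiplicative guarantee with $q$ of order $\sqrt{kn}$, for the trace distance between a fixed pair of states. By (c), that order is not enough for a uniform guarantee in $\dBW$.

Several ingredients come from earlier work. Perturbing a singular state outside its support, and comparing the supports of the outputs, is the method of \cite{BGSW}. Output support projections are also used as tests in \cite{HMS}. The reduction to orthogonal pairs and the use of the Fuchs--van de Graaf inequalities are from \cite{CDI}. Other debts are noted where they occur.

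\section{Notation and preliminaries}

We mostly follow the notation of \cite{CDI,Watrous}. The spaces $\cX$ and $\cY$ are Euclidean spaces over $\F\in\{\mathbb R,\mathbb C\}$, of dimensions $n$ and $q$, and $1\le k\le n$. Inner products are conjugate-linear in the first variable. We write $\Li(\cX)$, $\Herm(\cX)$ and $\Pos(\cX)$ for the linear, Hermitian and positive semidefinite operators on $\cX$, and $\n{\cdot}_p$ for the Schatten norms. All projections are orthogonal. For a subspace $W\subseteq\cX$, the set $\cP_j(W)$ consists of the positive semidefinite operators of rank at most $j$ with range in $W$, and $\cP_j=\cP_j(\cX)$.

A \emph{super operator} is a linear map $\Phi:\Li(\cX)\to\Li(\cY)$. It is \emph{positive} if it commutes with the adjoint and maps $\Pos(\cX)$ into $\Pos(\cY)$, in which case $\Phi^*$ is positive too. It is a \emph{quantum channel} if $\Phi(X)=\sum_iA_iXA_i^*$ with $\sum_iA_i^*A_i=\one$. Throughout the paper $\Phi$ is positive and satisfies
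\[
\Tr\Phi(\rho)\le\Tr\rho\qquad(\rho\in\Pos(\cX)).
\]
Any positive super operator satisfies this after rescaling. We call $\Phi$ \emph{$\Omega$-phase retrievable} if it is injective on $\Omega$, which is equivalent to the definition in \cite{CDI} by \cite[Thm.~3.2]{CDI}.

The Bures--Wasserstein distance on $\Pos(\cX)$ is given by
\[
\dBW(\rho,\sigma)^2=\Tr\rho+\Tr\sigma-2\n{\sqrt\rho\sqrt\sigma}_1 .
\]
We use the following known facts.

\begin{enumerate}[(F1)]
\item For $X,Y\in\Li(\F^l,\cX)$ we have $\dBW(XX^*,YY^*)\le\n{X-Y}_2$, with equality if $X^*Y\ge0$. The latter can always be arranged by multiplying $Y$ on the right by a unitary \cite{BJL}. It follows that $\dBW(Q\rho Q,Q\sigma Q)\le\dBW(\rho,\sigma)$ for every projection $Q$, and that
\[
\dBW(\rho+\rho',\sigma+\sigma')^2\le\dBW(\rho,\sigma)^2+\dBW(\rho',\sigma')^2 .
\]
\item The Fuchs--van de Graaf inequalities hold in the form (see \cite[Thm.~9.2]{CDI})
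\[
\dBW(\rho,\sigma)^2\le\n{\rho-\sigma}_1\le\dBW(\rho,\sigma)\big(\sqrt{\Tr\rho}+\sqrt{\Tr\sigma}\big).
\]
\item If $M_a\ge0$ and $\sum_aM_a\le\one$, then
\[
\sum_a\big(\sqrt{\pair{M_a}{\rho}}-\sqrt{\pair{M_a}{\sigma}}\big)^2\le\dBW(\rho,\sigma)^2,
\]
with equality for $M_a=u_au_a^*$ and a suitable orthonormal basis $(u_a)$. See \cite{FC} and \cite[Thm.~3.24]{Watrous}. For invertible $\rho$ one takes an eigenbasis of the operator $M\ge0$ with $\sigma=M\rho M$, and the general case follows by compactness. This works over either field.
\end{enumerate}

\begin{definition}
Put
\[
\lambda_k(\Phi)=\inf\left\{\frac{\dBW(\Phi(\rho),\Phi(\sigma))}{\dBW(\rho,\sigma)}:\rho,\sigma\in\cP_k,\ \rho\ne\sigma\right\}.
\]
We say that $\Phi$ is \emph{Lipschitz stable on $\cP_k$} if $\lambda_k(\Phi)>0$. It is \emph{$\alpha$-H\"older stable on $\cP_k$} if on each bounded subset of $\cP_k$ we have $\dBW(\rho,\sigma)\le C\,\dBW(\Phi(\rho),\Phi(\sigma))^\alpha$ for some $C$. By homogeneity it is enough to consider operators of trace at most one.
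\end{definition}

The next lemma describes the cone of positive semidefinite operators near one of its points.

\begin{lemma}\label{lem:schur}
Let $\tau\in\Pos(\cX)$ have range $V$, and let $P=P_{V^\perp}$. There are a neighborhood $\mathcal O$ of $\tau$ in $\Pos(\cX)$, a constant $L$, and a map $R:\mathcal O\to\Pos(V^\perp)$ with $\rank R(\rho)=\rank\rho-\dim V$, such that for all $\rho,\sigma\in\mathcal O$,
\begin{align}
\dBW(\rho,\sigma)^2&\le\n{R(\rho)-R(\sigma)}_1+L\n{\rho-\sigma}_1^2,\label{eq:schur1}\\
\n{P(\rho-\sigma)P-R(\rho)+R(\sigma)}_1&\le L\n{\rho-\sigma}_1\big(\n{\rho-\tau}_1+\n{\sigma-\tau}_1\big).\label{eq:schur2}
\end{align}
\end{lemma}

\begin{proof}
If $\tau=0$, take $R(\rho)=\rho$ and use (F2). Otherwise let $J:V\to\cX$ be the inclusion and put $G(\rho)=\rho J(J^*\rho J)^{-1/2}$. This map is smooth near $\tau$ in $\Herm(\cX)$, so $\n{G(\rho)-G(\sigma)}_2\le\sqrt L\,\n{\rho-\sigma}_1$ on a neighborhood of $\tau$. The operator $R(\rho)=\rho-G(\rho)G(\rho)^*$ is the Schur complement of the block $J^*\rho J$. It is therefore positive semidefinite, supported on $V^\perp$, and of the stated rank. Now \eqref{eq:schur1} follows from (F1) and (F2). For \eqref{eq:schur2}, note that $P\rho P-R(\rho)=(PG(\rho))(PG(\rho))^*$ and $PG(\tau)=0$, and use $\n{AA^*-BB^*}_1\le\n{A-B}_2(\n A_2+\n B_2)$.
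\end{proof}

\section{Quotients of positive super operators}

\begin{definition}
For a subspace $V\subseteq\cX$, let $Q_V$ be the projection onto $\ker\Phi(P_V)$. The \emph{quotient of $\Phi$ by $V$} is the positive super operator $\Phi_V(X)=Q_V\Phi(X)Q_V$.
\end{definition}

If two positive semidefinite operators have the same range, each dominates a positive multiple of the other. Hence $\ker\Phi(\rho)$ depends only on the range of $\rho\in\Pos(\cX)$. In particular,
\begin{equation}\label{eq:kernels}
\range Q_{V+\F x}=\range Q_V\cap\ker\Phi(xx^*)=\range Q_V\cap\ker\Phi_V(xx^*),
\end{equation}
and $Q_{V'}\le Q_V$ whenever $V\subseteq V'$. The following lemma lets us regard $\Phi_V$ as a map on $\Li(V^\perp)$.

\begin{lemma}\label{lem:quotient}
For every $H\in\Herm(\cX)$ we have $\Phi_V(H)=\Phi_V(P_{V^\perp}HP_{V^\perp})$.
\end{lemma}

\begin{proof}
Let $w\in\range Q_V$ and $M=\Phi^*(ww^*)$. Then $M\ge0$ and $\pair{M}{P_V}=0$, so $M=P_{V^\perp}MP_{V^\perp}$. Thus $\pair{w}{\Phi(H)w}=\pair MH=\pair{w}{\Phi(P_{V^\perp}HP_{V^\perp})w}$. A Hermitian operator is determined by its quadratic form.
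\end{proof}

\begin{definition}
For a subspace $V$ of dimension $r<k$, put
\[
\kappa_k(\Phi,V)=\min\big\{\n{\Phi_V(\rho-\sigma)}_1:\rho,\sigma\in\cP_{k-r}(V^\perp),\ \rho\sigma=0,\ \Tr(\rho+\sigma)=1\big\},
\]
and let $\kappa_k(\Phi)=\inf_{\dim V<k}\kappa_k(\Phi,V)$. These numbers lie in $[0,1]$.
\end{definition}

The positive and negative parts of a difference of two elements of $\cP_j(V^\perp)$ again belong to $\cP_j(V^\perp)$ \cite[Lem.~7.1]{CDI}. As in \cite[Thm.~7.9]{CDI}, this gives
\begin{equation}\label{eq:trace}
\kappa_k(\Phi,V)\n{\rho-\sigma}_1\le\n{\Phi_V(\rho-\sigma)}_1\qquad\text{for all }\rho,\sigma\in\cP_{k-r}(V^\perp).
\end{equation}
So $\kappa_k(\Phi,V)>0$ if and only if $\Phi_V$ is $\cP_{k-r}(V^\perp)$-phase retrievable.

Up to a shift of the rank by one, $\kappa_k$ can be estimated by testing single vectors. Put
\[
\gamma_j(\Phi)=\inf\big\{\Tr\Phi_V(yy^*):\dim V<j,\ y\in V^\perp,\ \n y=1\big\}.
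\]

\begin{proposition}\label{prop:gamma}
We have $\gamma_{k+1}(\Phi)\le\kappa_k(\Phi)\le\gamma_k(\Phi)$.
\end{proposition}

\begin{proof}
For the second inequality take $\rho=yy^*$ and $\sigma=0$. For the first, let $V,\rho,\sigma$ be as in the definition of $\kappa_k(\Phi,V)$. The spaces $V'=V+\range\sigma$ and $V''=V+\range\rho$ have dimension at most $k$. Since $\Phi_{V'}(\sigma)=0$ and $\range\rho\perp V'$,
\[
\pair{Q_{V'}}{\Phi_V(\rho-\sigma)}=\Tr\Phi_{V'}(\rho)\ge\gamma_{k+1}(\Phi)\Tr\rho .
\]
Likewise $\pair{Q_{V''}}{\Phi_V(\sigma-\rho)}\ge\gamma_{k+1}(\Phi)\Tr\sigma$. Add the two inequalities and use $\n{Q_{V'}-Q_{V''}}_\infty\le1$.
\end{proof}

\section{Characterization of Lipschitz stability via quotients}

We first show how a badly conditioned quotient obstructs stability.

\begin{lemma}\label{lem:blowup}
Let $\dim V<k$. There are $\rho_t,\sigma_t\in\cP_k$, bounded for $0<t\le1$, such that
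\[
\dBW(\rho_t,\sigma_t)^2=t\quad\text{and}\quad\dBW(\Phi(\rho_t),\Phi(\sigma_t))^2\le\kappa_k(\Phi,V)\,t+O(t^2)\quad\text{as }t\to0 .
\]
\end{lemma}

\begin{proof}
Let $\rho,\sigma$ attain $\kappa_k(\Phi,V)$, and put $\rho_t=P_V+t\rho$ and $\sigma_t=P_V+t\sigma$. These belong to $\cP_k$, and $\sqrt{\rho_t}\sqrt{\sigma_t}=P_V$ gives the first claim. Apply Lemma \ref{lem:schur} in $\cY$ at the point $\tau=\Phi(P_V)$. There $P=Q_V$, so \eqref{eq:schur1} and \eqref{eq:schur2} give
\[
\dBW(\Phi(\rho_t),\Phi(\sigma_t))^2\le t\,\n{Q_V\Phi(\rho-\sigma)Q_V}_1+O(t^2).\qedhere
\]
\end{proof}

The main theorem of this section says that there is no other obstruction. The difficulty is that the eigenvalues of an input can have many different orders of magnitude. We treat each eigenvalue in the quotient by the eigenvectors that precede it.

\begin{theorem}\label{thm:lip}
Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a positive super operator that does not increase the trace, and let $1\le k\le n$. Then
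\[
\frac{\kappa_k(\Phi)^2}{25k}\le\lambda_k(\Phi)\le\sqrt{\kappa_k(\Phi)}.
\]
In particular, $\Phi$ is Lipschitz stable on $\cP_k$ if and only if $\kappa_k(\Phi)>0$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:blowup}. For the lower bound we may assume that $\kappa=\kappa_k(\Phi)>0$. Fix distinct $\rho,\sigma\in\cP_k$, and write $d=\dBW(\rho,\sigma)$ and $D=\dBW(\Phi(\rho),\Phi(\sigma))$.

\emph{Step 1: coordinates.}
By (F1) we can write $\rho=XX^*$ and $\sigma=YY^*$ with $X,Y\in\Li(\F^k,\cX)$ and $X^*Y\ge0$. Then $\Delta=Y-X$ satisfies $\n\Delta_2=d$. After multiplying $X$ and $Y$ on the right by the same unitary, the columns of $X$ are $s_1e_1,\dots,s_ke_k$, where $s_1\ge\dots\ge s_k\ge0$ and $e_1,\dots,e_n$ is an orthonormal basis of $\cX$. We use this basis to view $X,Y,\Delta$ as $n\times k$ matrices, and we put $s_i=0$ for $i>k$. Since $X^*\Delta$ is Hermitian,
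\begin{equation}\label{eq:sym}
s_i\Delta_{ij}=s_j\overline{\Delta_{ji}}\qquad(i,j\le k).
\end{equation}
For $1\le j\le k$ and $0\le p\le k$, define $b_j,a_p\ge0$ by
\[
b_j^2=\sum_{i\ge j}|\Delta_{ij}|^2,\qquad a_p^2=\sum_{j\le p}b_j^2 .
\]
Note that $a_p\le d$. Let $X_p,Y_p,\Delta_p$ be obtained from $X,Y,\Delta$ by replacing the first $p$ rows and the first $p$ columns with zeros. Put $H_p=Y_pY_p^*-X_pX_p^*$.

\emph{Step 2: an estimate in each quotient.}
We claim that
\begin{equation}\label{eq:key}
\kappa\n{H_p}_1\le D\big(2\sqrt k\,s_{p+1}+d\big)+a_p^2\qquad(0\le p<k).
\end{equation}
Let $V=\spa\{e_1,\dots,e_p\}$ and $P=P_{V^\perp}$. We have $PX=X_p$, and the first $p$ columns of $PY$ are those of $P\Delta$. Hence $P(\sigma-\rho)P=H_p+N$ with $N\ge0$ and $\Tr N\le a_p^2$. Both $X_pX_p^*$ and $Y_pY_p^*$ lie in $\cP_{k-p}(V^\perp)$, so \eqref{eq:trace} and Lemma \ref{lem:quotient} give
\[
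\kappa\n{H_p}_1\le\n{\Phi_V(H_p)}_1\le\n{\Phi_V(\sigma)-\Phi_V(\rho)}_1+a_p^2 .
\]
By (F1), $\dBW(\Phi_V(\rho),\Phi_V(\sigma))\le D$. By Lemma \ref{lem:quotient} again,
\[
\sqrt{\Tr\Phi_V(\rho)}\le\n{PX}_2\le\sqrt k\,s_{p+1},\qquad\sqrt{\Tr\Phi_V(\sigma)}\le\n{PY}_2\le\sqrt k\,s_{p+1}+d .
\]
Now (F2) yields \eqref{eq:key}.

\emph{Step 3: the large singular values.}
Put $\theta=4\sqrt k\,d/\kappa$. Let $r\le k$ be the number of indices $j$ with $s_j>\theta$, and write $a=a_r$. We claim that
\begin{equation}\label{eq:large}
a\le\frac{3kD}{\kappa}+\frac{\kappa d}{3}.
\end{equation}
This is clear if $r=0$. Otherwise fix $j\le r$ and expand
\[
H_{j-1}=\big(X_{j-1}\Delta_{j-1}^*+\Delta_{j-1}X_{j-1}^*\big)+\Delta_{j-1}\Delta_{j-1}^* .
\]
By \eqref{eq:sym}, for $i\ge j$ the $(i,j)$ entry of the bracket equals $(s_j+s_i^2/s_j)\Delta_{ij}$. So the $j$th column of the bracket has norm at least $s_jb_j$, and therefore $s_jb_j\le\n{H_{j-1}}_1+d^2$. Using \eqref{eq:key} with $p=j-1$, together with $s_j>\theta$ and $a_{j-1}\le a$, we get
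\[
b_j\le\frac{2\sqrt k\,D}{\kappa}+\frac{Dd+a^2}{\kappa\theta}+\frac{d^2}{\theta}.
\]
Since $a\le\sqrt k\max_{j\le r}b_j$, $a\le d$ and $\kappa\le1$, it follows that
\[
a\le\frac{2kD}{\kappa}+\frac D4+\frac{a^2}{4d}+\frac{\kappa d}4\le\frac{9kD}{4\kappa}+\frac a4+\frac{\kappa d}4 .
\]
This rearranges to \eqref{eq:large}.

\emph{Step 4: the small singular values.}
Consider the entries $\Delta_{ij}$ with $\min\{i,j\}\le r$. Those with $i\ge j$ contribute $a^2$ to $\n\Delta_2^2$. Those with $i<j$ have $s_i>0$, so $|\Delta_{ij}|\le|\Delta_{ji}|$ by \eqref{eq:sym}, and they contribute at most $a^2$. Hence
\[
d^2\le2a^2+\n{\Delta_r}_2^2 .
\]
If $r=k$, then $\Delta_r=0$. If $r<k$, observe that $X_r^*Y_r$ is obtained from $X^*Y$ by replacing the first $r$ rows and columns with zeros, so $X_r^*Y_r\ge0$. Then (F1), (F2) and \eqref{eq:key} give
\[
\n{\Delta_r}_2^2=\dBW(X_rX_r^*,Y_rY_r^*)^2\le\n{H_r}_1\le\frac{D(2\sqrt k\,\theta+d)+a^2}{\kappa}\le\frac{9kDd}{\kappa^2}+\frac{a^2}{\kappa}.
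\]
In both cases $d^2\le3a^2/\kappa+9kDd/\kappa^2$. Put $u=kD/(\kappa^2d)$. By \eqref{eq:large} we have $a\le\kappa d(3u+\frac13)$, and so
\[
1\le3\kappa\big(3u+\tfrac13\big)^2+9u\le27u^2+15u+\tfrac13 .
\]
The right side is less than $1$ for $0\le u\le\frac1{25}$. Therefore $u>\frac1{25}$, as required.
\end{proof}

\begin{remark}
The constants in Theorem \ref{thm:lip} do not depend on $n$ or $q$. We do not claim that the factor $k$ or the powers of $\kappa_k(\Phi)$ are optimal.
\end{remark}

\section{Characterization of H\"older stability beyond the exponent $1/2$}

The projection $Q_V$ need not depend continuously on $V$, so the infimum that defines $\kappa_k(\Phi)$ need not be attained. The positivity of each term separately has its own meaning.

\begin{theorem}\label{thm:holder}
Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a positive super operator. The following are equivalent:
\begin{enumerate}[(a)]
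\item $\Phi$ is $\alpha$-H\"older stable on $\cP_k$ for some $\alpha>\frac12$.
\item For every subspace $V$ of dimension $r<k$, the quotient $\Phi_V$ is $\cP_{k-r}(V^\perp)$-phase retrievable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\implies$(b): If $\kappa_k(\Phi,V)=0$, Lemma \ref{lem:blowup} gives bounded pairs at distance $\sqrt t$ whose images are at distance $O(t)$. This rules out every $\alpha>\frac12$.

(b)$\implies$(a): Let $\mathcal B=\{\rho\in\cP_k:\Tr\rho\le1\}$, and for $t>0$ put
\[
\omega(t)=\max\big\{\dBW(\rho,\sigma):\rho,\sigma\in\mathcal B,\ \dBW(\Phi(\rho),\Phi(\sigma))\le t\big\}.
\]
This function is positive and bounded. It is semialgebraic by (F1) and the Tarski--Seidenberg theorem. Like every positive semialgebraic function, it satisfies $\omega(t)=ct^\alpha(1+o(1))$ as $t\to0$, for some $c>0$ and some rational $\alpha$ (see \cite{BCR}). Also, $\Phi$ is injective on $\cP_k$ by (b) with $V=\{0\}$. So it suffices to prove that $\omega(t)=o(\sqrt t)$.

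Suppose not. Then there are pairs $\rho_\nu\ne\sigma_\nu$ in $\mathcal B$ such that
\[
D_\nu\to0\quad\text{and}\quad D_\nu=O(d_\nu^2),\qquad\text{where }d_\nu=\dBW(\rho_\nu,\sigma_\nu),\quad D_\nu=\dBW(\Phi(\rho_\nu),\Phi(\sigma_\nu)).
\]
Put $h_\nu=\n{\rho_\nu-\sigma_\nu}_1$. By \eqref{eq:trace} with $V=\{0\}$ and by (F2), $h_\nu=O(D_\nu)$. Thus $h_\nu\to0$ and $h_\nu=O(d_\nu^2)$. Along a subsequence, $\rho_\nu$ and $\sigma_\nu$ converge to a common limit $\tau\in\mathcal B$. Let $V=\range\tau$ and $r=\dim V$, and let $R$ be given by Lemma \ref{lem:schur}. Since $h_\nu^2=o(d_\nu^2)$, inequality \eqref{eq:schur1} shows that for large $\nu$,
\begin{equation}\label{eq:Rlarge}
\n{R(\rho_\nu)-R(\sigma_\nu)}_1\ge d_\nu^2/2 .
\end{equation}
Here $R(\rho_\nu),R(\sigma_\nu)\in\cP_{k-r}(V^\perp)$, so in particular $r<k$. By \eqref{eq:trace}, \eqref{eq:schur2}, Lemma \ref{lem:quotient}, (F1) and (F2),
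\begin{align*}
\kappa_k(\Phi,V)\n{R(\rho_\nu)-R(\sigma_\nu)}_1&\le\n{\Phi_V(\rho_\nu-\sigma_\nu)}_1+o(h_\nu)\\
&\le D_\nu\Big(\sqrt{\Tr\Phi_V(\rho_\nu)}+\sqrt{\Tr\Phi_V(\sigma_\nu)}\Big)+o(h_\nu).
\end{align*}
Both traces tend to $\Tr\Phi_V(\tau)=0$, so the right side is $o(d_\nu^2)$. As $\kappa_k(\Phi,V)>0$, this contradicts \eqref{eq:Rlarge}.
\end{proof}

The following corollary shows that the exponent in \cite[Cor.~9.3]{CDI} is optimal for all positive measurements and all entanglement-breaking channels. For positive measurements it sharpens the failure of Lipschitz stability found in \cite{BD}.

\begin{corollary}
Let $k\ge2$ and $\Phi(X)=\sum_{a}\pair{M_a}{X}N_a$, a finite sum with $M_a\in\Pos(\cX)$ and $N_a\in\Pos(\cY)$. Then $\Phi$ is not $\alpha$-H\"older stable on $\cP_k$ for any $\alpha>\frac12$.
\end{corollary}

\begin{proof}
Choose $x\ne0$ outside the kernels of all the nonzero $M_a$. Then $\Phi_{\F x}=0$.
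\end{proof}

When there is no restriction on the rank, the two criteria coincide and take a simple form. This identifies the positive maps that satisfy a reverse data processing inequality for $\dBW$.

\begin{corollary}\label{cor:full}
Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a positive super operator. The following are equivalent:
\begin{enumerate}[(a)]
\item $\Phi$ is Lipschitz stable on $\Pos(\cX)$.
\item $\Phi$ is $\alpha$-H\"older stable on $\Pos(\cX)$ for some $\alpha>\frac12$.
\item $\Phi^*(\Pos(\cY))=\Pos(\cX)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (a) implies (b).

(b)$\implies$(c): Let $y$ be a unit vector. The operator $\Phi^*(Q_{y^\perp})\ge0$ is orthogonal to $P_{y^\perp}$, so it equals $c\,yy^*$ with $c=\Tr\Phi_{y^\perp}(yy^*)$. Theorem \ref{thm:holder} with $k=n$ gives $c>0$. The operators $yy^*$ generate the cone $\Pos(\cX)$.

(c)$\implies$(a): Let $\mu$ be the least nonzero eigenvalue of $\Phi(\one)$. Given a unit vector $y$, choose $N\ge0$ with $\Phi^*(N)=yy^*$. Then $\pair{N}{\Phi(P_{y^\perp})}=0$ and $\pair{N}{\Phi(\one)}=1$. So $\ker\Phi(P_{y^\perp})$ strictly contains $\ker\Phi(\one)$, and it contains a unit vector $w\perp\ker\Phi(\one)$. For every $V\subseteq y^\perp$ we have $w\in\range Q_V$, whence
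\[
\Tr\Phi_V(yy^*)\ge\pair{w}{\Phi(yy^*)w}=\pair{w}{\Phi(\one)w}\ge\mu .
\]
Proposition \ref{prop:gamma} gives $\kappa_n(\Phi)\ge\mu$, and Theorem \ref{thm:lip} applies.
\end{proof}

For intermediate ranks the two criteria can differ.

\begin{proposition}\label{prop:example}
There is a completely positive super operator on $\Li(\F^3)$ that is $\alpha$-H\"older stable on $\cP_2$ for some $\alpha>\frac12$, but is not Lipschitz stable on $\cP_2$.
\end{proposition}

\begin{proof}
Let $W=\spa\{e_2,e_3\}$. Choose finitely many unit vectors $u_j\in W$, none parallel to $e_2$, such that the $u_ju_j^*$ span $\Herm(W)$. Up to a normalizing factor, which we ignore, let
\[
\Phi(X)=\big(X+\pair{e_1}{Xe_1}\one\big)\oplus\bigoplus_jP_{u_j^\perp}XP_{u_j^\perp}.
\]
The first block is injective, and hence so is $\Phi$. Now let $V=\F x$ be a line. If $x\in W$, then $e_1\in V^\perp$, and the first block of $\Phi_V$ acts on $\Li(V^\perp)$ by $X\mapsto X+\pair{e_1}{Xe_1}P_{V^\perp}$. This map is injective.

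If $x\notin W$, the first block of $\Phi(xx^*)$ is invertible, so the first block of $\Phi_V$ vanishes. The block of $\Phi_V(yy^*)$ indexed by $j$ has trace
\[
\operatorname{dist}(y,\spa\{x,u_j\})^2=|\pair{w_j}{y}|^2,
\]
where $w_j\in V^\perp$ is a unit vector orthogonal to $v_j=P_{V^\perp}u_j$. The map $P_{V^\perp}:W\to V^\perp$ is an isomorphism, so the $v_jv_j^*$ span $\Herm(V^\perp)$. The linear involution $H\mapsto\Tr(H)P_{V^\perp}-H$ of $\Herm(V^\perp)$ sends $v_jv_j^*$ to a positive multiple of $w_jw_j^*$. So the $w_jw_j^*$ also span, and $\Phi_V$ is injective on $\Herm(V^\perp)$. Theorem \ref{thm:holder} gives the first claim.

Finally, take $x=e_2+te_1$ with $t\ne0$, and $y=e_3$. Since $e_3\in\spa\{e_2,u_j\}$ for every $j$, the formula above shows that $\Tr\Phi_{\F x}(yy^*)\to0$ as $t\to0$. Thus $\kappa_2(\Phi)\le\gamma_2(\Phi)=0$, and Theorem \ref{thm:lip} gives the second claim.
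\end{proof}

\section{A lower bound for the output dimension of stable super operators}

Our lower bound does not assume complete positivity. The next lemma supplies a substitute for Kraus operators after passing to a quotient. It is in the spirit of Flanders' argument on spaces of matrices of bounded rank \cite{Flanders}.

\begin{lemma}\label{lem:squares}
Let $V\subseteq\cX$ be a subspace. Let $x\in\cX$ maximize the rank of $\Phi_V(xx^*)$, and suppose that this rank $m$ is positive. Put $V'=V+\F x$. Then $\rank Q_{V'}=\rank Q_V-m$, and there are $\mathbb R$-linear maps $B_1,\dots,B_m:\cX\to\range Q_{V'}$ such that
\[
\Phi_{V'}(yy^*)=\sum_{i=1}^mB_i(y)B_i(y)^*\qquad(y\in\cX).
\]
\end{lemma}

\begin{proof}
Let $T=\Phi_V(xx^*)$, let $E$ be the projection onto its range, and let $Q=Q_{V'}$. By \eqref{eq:kernels} we have $Q_V=E+Q$, which gives the first claim. Fix $y$, and for real $t$ put $T_t=\Phi_V((x+ty)(x+ty)^*)$. For small $t$ the block $ET_tE$ is invertible on $\range E$, while $\rank T_t\le m$ by maximality. So the Schur complement vanishes:
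\[
QT_tQ=QT_tE\,(ET_tE)^{-1}ET_tQ .
\]
Lemma \ref{lem:quotient} gives $QT_tQ=t^2\Phi_{V'}(yy^*)$. Also $QT_tE=tQ\Phi(xy^*+yx^*)E+O(t^2)$. Dividing by $t^2$ and letting $t\to0$, we obtain $\Phi_{V'}(yy^*)=B(y)B(y)^*$ with
\[
B(y)=Q\Phi(xy^*+yx^*)\,T^{-1/2}:\range E\to\range Q .
\]
Take $B_i(y)=B(y)f_i$ for an orthonormal basis $f_1,\dots,f_m$ of $\range E$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a positive super operator that is $\alpha$-H\"older stable on $\cP_k$ for some $\alpha>\frac12$. Then
\[
q\ge\min\Big\{n,\ \frac{k\sqrt n}{5}\Big\}.
\]
\end{theorem}

\begin{proof}
Identify $\cX$ with $\F^n$. For nonzero $y\in\mathbb R^n$, the operator $e_1y^*+ye_1^*$ is a nonzero difference of two elements of $\cP_1$. So $y\mapsto\Phi(e_1y^*+ye_1^*)$ is an injective linear map from $\mathbb R^n$ to $\Herm(\cY)$, and $q^2\ge n$. This settles the case $k\le2$. From now on assume that $k\ge3$ and $q<n$. Put $s=\lfloor(n-1)/q\rfloor\ge1$, so that $2s\ge s+1\ge n/q$. By Theorem \ref{thm:holder},
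\begin{equation}\label{eq:strict}
\Phi_V(ww^*)\ne0\qquad\text{whenever }\dim V<k\text{ and }0\ne w\in V^\perp .
\end{equation}

Starting from $V_0=\{0\}$, apply Lemma \ref{lem:squares} repeatedly. This produces subspaces $V_1\subset\dots\subset V_{k-1}$ with $\dim V_j=j$, and ranks $m_j=\rank Q_{V_{j-1}}-\rank Q_{V_j}$, which are positive by \eqref{eq:strict}. We claim that
\begin{equation}\label{eq:mj}
m_j>(k-1-j)s\qquad(1\le j\le k-1).
\end{equation}

Suppose that this fails for some $j$, and write $\Phi_{V_j}(yy^*)=\sum_{i\le m_j}B_i(y)B_i(y)^*$ as in the lemma. Partition $\{1,\dots,m_j\}$ into at most $k-1-j$ sets $I$, each of size at most $s$. For each $I$, consider the real subspace
\[
K_I=\{z\in V_j^\perp:B_i(z)=0\text{ for all }i\in I\}.
\]
Each $B_i$ takes values in a space of $\F$-dimension at most $q-j$, and $s(q-j)\le n-j-1$. Hence $\dim_{\mathbb R}K_I\ge\dim_{\mathbb R}\F$.

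There is a unit vector $w\in V_j^\perp$ such that $\pair{w}{\cdot}$ maps every $K_I$ onto $\F$. In the real case it is enough to avoid finitely many proper subspaces. In the complex case, choose $\mathbb R$-independent $z,z'\in K_I$. The numbers $\pair wz$ and $\pair w{z'}$ are $\mathbb R$-dependent only if $\pair{w}{(z'z^*-z(z')^*)w}=0$. Since $z'z^*$ is not Hermitian, this is a nontrivial real polynomial condition on $w\in V_j^\perp$. Finitely many such conditions can be avoided.

Choose $z_I\in K_I$ with $\pair w{z_I}=1$, and put $V=V_j+\spa\{w-z_I\}_I$. Then $\dim V\le k-1$ and $w\perp V$. Because $Q_V\le Q_{V_j}$,
\[
\Tr\Phi_V(yy^*)=\sum_{i\le m_j}\n{Q_VB_i(y)}^2\qquad(y\in\cX).
\]
The left side vanishes for $y=w-z_I\in V$. So for $i\in I$ we have $Q_VB_i(w)=Q_VB_i(w-z_I)=0$. The sets $I$ cover all indices, and hence $\Phi_V(ww^*)=0$. This contradicts \eqref{eq:strict} and proves \eqref{eq:mj}.

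Summing \eqref{eq:mj} gives $q\ge\sum_jm_j\ge s(k-1)(k-2)/2$. Since $s\ge n/(2q)$ and $k\ge3$,
\[
q^2\ge\frac{n(k-1)(k-2)}4\ge\frac{nk^2}{18}.\qedhere
\]
\end{proof}

\begin{remark}
For $k\ge5\sqrt n$, no positive super operator with $q<n$ is Lipschitz stable on $\cP_k$. So for $\dBW$ and maps that reduce the dimension, the obstruction that \cite{BGSW,IWBS} found on the set of all states is already present in rank $\lceil5\sqrt n\,\rceil$.
\end{remark}

\section{Existence of stable quantum channels with optimal output dimension}

We give two constructions. The first has an explicit output dimension. It combines Theorem \ref{thm:lip} with a dimension count that is standard for general representations of the Kronecker quiver \cite{Schofield,Reineke}.

\begin{theorem}\label{thm:generic}
Let $m=\lceil\sqrt n\,\rceil$ and $q\ge(2k+1)m$. There is a quantum channel $\Phi:\Li(\cX)\to\Li(\cY)$ with $m$ Kraus operators that is Lipschitz stable on $\cP_k$.
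\end{theorem}

\begin{proof}
Fix $1\le j\le\min\{k+1,n\}$ and put $t=m(j-1)$. Consider the triples $(W,T,A)$ in which $W\subseteq\cX$ has dimension $j$, $T\subseteq\cY$ has dimension $t$, and $A\in\Li(\cX,\cY)^m$ satisfies $A_iW\subseteq T$ for all $i$. They form a vector bundle over a product of Grassmannians, whose total space has $\F$-dimension
\[
j(n-j)+t(q-t)+mnq-mj(q-t)=mnq+j(n-j)-m(q-t).
\]
This is less than $mnq$, because $m(q-t)\ge(k+1)m^2>j(n-j)$. So almost every $A$ occurs in no such triple, for any of these $j$. Fix such an $A$. The case $j=1$ shows that $S=\sum_iA_i^*A_i$ is invertible. Replacing $A_i$ with $A_iS^{-1/2}$ preserves the property, so we may assume that $\Phi(X)=\sum_iA_iXA_i^*$ is a channel.

For each $j$, consider the compact set of triples $(V,y,T)$ with $\dim V=j-1$, $y\in V^\perp$ a unit vector, $\dim T=m(j-1)$, and $A_iV\subseteq T$ for all $i$. The continuous function $\sum_i\n{P_{T^\perp}A_iy}^2$ has no zero on this set, by the choice of $A$ applied to $W=V+\F y$. So it is bounded below by some $c>0$, which we take independent of $j$. Given $V$ and $y$, the space $\range\Phi(P_V)=\sum_iA_iV$ is contained in such a $T$. Then $Q_V\ge P_{T^\perp}$, and $\Tr\Phi_V(yy^*)\ge c$. Thus $\gamma_{k+1}(\Phi)\ge c$, and the result follows from Proposition \ref{prop:gamma} and Theorem \ref{thm:lip}.
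\end{proof}

The identity channel covers the case $q=n$. Together with Theorem \ref{thm:lower}, this determines the optimal output dimension up to a constant factor.

\begin{corollary}
Let $q(n,k)$ be the least output dimension of a quantum channel on $\Li(\F^n)$ that is Lipschitz stable on $\cP_k$. Then
\[
\min\{n,\ k\sqrt n/5\}\le q(n,k)\le\min\{n,\ (2k+1)\lceil\sqrt n\,\rceil\}.
\]
The same bounds hold if positive super operators are allowed, or if only some H\"older exponent larger than $\frac12$ is required.
\end{corollary}

The second construction makes the Lipschitz constant close to one. It uses random channels of the kind studied in \cite{Winter,HMS,HP}. We show that on every subspace of dimension at most $2k$, each measurement in an orthonormal basis can be carried out on the output without error, at the price of a small probability of an inconclusive result.

We need three standard facts, for which see \cite[Chs.~5 and 6]{AS}. Let $G$ be a $p\times N$ matrix, $N\le p$, whose entries are independent standard $\F$-Gaussians divided by $\sqrt p$. First, its singular values satisfy $\mathbb E\max_{i\le N}|s_i(G)-1|\le C_0\sqrt{N/p}$ for an absolute constant $C_0$. Second, if $f$ is $L$-Lipschitz for $\n{\cdot}_2$, then $\mathbb P(f(G)>\mathbb Ef(G)+t)\le e^{-pt^2/(2L^2)}$. Third, the unit ball of a real normed space of dimension $N$ has a $\frac18$-net with at most $17^N$ points.

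\begin{lemma}\label{lem:gauss}
There is an absolute constant $C_1$ with the following property. Let $0<\delta\le\frac14$, $l=\min\{2k,n\}$, $m=\lceil\sqrt{n/\delta}\,\rceil$ and $q\ge C_1\delta^{-5/2}k\sqrt n$. Let $\Gamma_1,\dots,\Gamma_m$ be $q\times n$ matrices whose entries are independent standard $\F$-Gaussians divided by $\sqrt q$. Define $\Gamma:\F^m\otimes\F^n\to\F^q$ by $\Gamma(e_i\otimes x)=\Gamma_ix$. With probability at least $1-2e^{-kn}$, both of the following hold:
\begin{enumerate}[(a)]
\item The operator $S=\frac1m\sum_i\Gamma_i^*\Gamma_i$ satisfies $\n{S-\one}_\infty\le\delta$.
\item For every $X\in\Li(\F^l,\F^n)$, the operator $Z(X)=(\one\otimes X)^*(\Gamma^*\Gamma-\one)(\one\otimes X)$ has at most $\delta m$ eigenvalues of modulus larger than $\delta\n X_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\lceil\delta m\rceil\le m$. Since $\sqrt{n/\delta}\le m\le2\sqrt{n/\delta}$,
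\begin{equation}\label{eq:sizes}
\frac{ml}{q}\le\frac{4\delta^2}{C_1},\qquad qm\ge qr\ge C_1\delta^{-2}kn .
\end{equation}
Stack the matrices $m^{-1/2}\Gamma_i$ into a $qm\times n$ matrix. By the first two facts and \eqref{eq:sizes}, if $C_1$ is large then its singular values are within $\delta/3$ of $1$ with probability at least $1-e^{-kn}$. This gives (a).

For (b), let $\n{\cdot}_{(r)}$ denote the average of the $r$ largest singular values. This is a multiple of a Ky Fan norm. Fix $X$ with $\n X_\infty\le1$, and write $X=UK$ with $U:\F^l\to\F^n$ an isometry and $\n K_\infty\le1$. The $q\times ml$ matrix $G=\Gamma(\one\otimes U)$ again has independent Gaussian entries of variance $1/q$, and $Z(X)=(\one\otimes K)^*(G^*G-\one)(\one\otimes K)$. Therefore
\[
\n{Z(X)}_{(r)}\le\n{G^*G-\one}_{(r)}\le2f(G)+f(G)^2,\qquad f(G)=\max_{|I|=r}\Big(\frac1r\sum_{i\in I}(s_i(G)-1)^2\Big)^{1/2}.
\]
The vector of singular values is a $1$-Lipschitz function from $\n{\cdot}_2$ to $\ell_2$ (Mirsky's inequality), so $f$ is $r^{-1/2}$-Lipschitz. Moreover $\mathbb Ef(G)\le C_0\sqrt{ml/q}\le\delta/12$ if $C_1$ is large. Hence $f(G)\le\delta/6$, and so $\n{Z(X)}_{(r)}\le\delta/2$, except with probability at most $e^{-qr\delta^2/288}$.

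Take a $\frac18$-net of the unit ball of $\n{\cdot}_\infty$ with at most $17^{2nl}$ points. By \eqref{eq:sizes} and a union bound, for large $C_1$ the estimate holds on the whole net with probability at least $1-e^{-kn}$. Assume that it does, and let $M$ be the maximum of $\n{Z(X)}_{(r)}$ over the unit ball. Given $X$ in the ball, choose $X'$ in the net within distance $\frac18$. The operators $A=8(X-X')$ and $B=\frac12(X+X')$ lie in the ball. Since $Z$ is quadratic,
\[
Z(X)-Z(X')=\tfrac14\Big[Z\big(\tfrac{A+B}2\big)-Z\big(\tfrac{A-B}2\big)\Big].
\]
It follows that $M\le\delta/2+M/2$, so $M\le\delta$. By homogeneity, the $r$th singular value of $Z(X)$ is at most $\delta\n X_\infty^2$ for every $X$. Since $r-1\le\delta m$, this gives (b).
\end{proof}

\begin{theorem}\label{thm:isometry}
There is an absolute constant $C$ with the following property. If $0<\varepsilon<1$ and $q\ge C\varepsilon^{-5/2}k\sqrt n$, then there is a quantum channel $\Phi:\Li(\F^n)\to\Li(\F^q)$ such that
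\[
(1-\varepsilon)\,\dBW(\rho,\sigma)\le\dBW(\Phi(\rho),\Phi(\sigma))\le\dBW(\rho,\sigma)\qquad\text{for all }\rho,\sigma\in\cP_k .
\]
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/4$ and $C=32C_1$, and take $\Gamma$ satisfying both conclusions of Lemma \ref{lem:gauss}. The operators $A_i=m^{-1/2}\Gamma_iS^{-1/2}$ are the Kraus operators of a channel $\Phi$. The upper bound is the monotonicity of the fidelity under channels \cite[Thm.~3.27]{Watrous}.

Let $\rho,\sigma\in\cP_k$. Their ranges lie in a common subspace of dimension $l$. By (F3), that subspace has an orthonormal basis $u_1,\dots,u_l$ with
\begin{equation}\label{eq:basis}
\dBW(\rho,\sigma)^2=\sum_{a=1}^l\big(\sqrt{\pair{u_a}{\rho u_a}}-\sqrt{\pair{u_a}{\sigma u_a}}\big)^2 .
\end{equation}
Let $U$ be the isometry with $Ue_a=u_a$. Put $X=S^{-1/2}U$ and $K=\Gamma(\one\otimes X):\F^m\otimes\F^l\to\F^q$. Then
\[
\Phi(U\xi U^*)=\tfrac1mK(\one\otimes\xi)K^*\quad(\xi\in\Li(\F^l)),\qquad K^*K=\one\otimes X^*X+Z(X).
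\]
By Lemma \ref{lem:gauss}(a), $X^*X\ge(1-\delta)\one$ and $\n X_\infty^2\le2$. By Lemma \ref{lem:gauss}(b) and Weyl's inequalities, $K^*K$ has at most $\delta m$ eigenvalues below $1-3\delta$. Let $\mathcal N$ be the span of the corresponding eigenvectors. Thus $\dim\mathcal N\le\delta m$ and $K^*K\ge(1-3\delta)P_{\mathcal N^\perp}$.

For each $a$, let $\Pi_a$ be the projection of $\F^m$ onto the orthogonal complement of $(\one\otimes e_a^*)\mathcal N$. It has rank at least $(1-\delta)m$. The projection $\Pi=\sum_a\Pi_a\otimes e_ae_a^*$ annihilates $\mathcal N$, so $K^*K\ge(1-3\delta)\Pi$. Consequently the rule $Kv\mapsto\sqrt{1-3\delta}\,\Pi v$ defines a contraction on $\range K$. Extend it by zero to a contraction $J:\F^q\to\F^m\otimes\F^l$, and put
\[
M_a=J^*(\one\otimes e_ae_a^*)J .
\]
Then $M_a\ge0$, $\sum_aM_a\le\one$, and $K^*M_aK=(1-3\delta)\,\Pi_a\otimes e_ae_a^*$. It follows that for every $\xi$,
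\[
\pair{M_a}{\Phi(U\xi U^*)}=p_a\pair{e_a}{\xi e_a},\qquad\text{where }p_a=(1-3\delta)\frac{\rank\Pi_a}{m}\ge1-4\delta=1-\varepsilon .
\]
Apply this to $\xi=U^*\rho U$ and $\xi=U^*\sigma U$. By (F3) and \eqref{eq:basis},
\[
\dBW(\Phi(\rho),\Phi(\sigma))^2\ge\sum_ap_a\big(\sqrt{\pair{u_a}{\rho u_a}}-\sqrt{\pair{u_a}{\sigma u_a}}\big)^2\ge(1-\varepsilon)\,\dBW(\rho,\sigma)^2 .
\]
Since $\sqrt{1-\varepsilon}\ge1-\varepsilon$, the lower bound follows.
\end{proof}

\begin{remark}
By Theorem \ref{thm:lower}, the dependence on $k$ and $n$ in Theorem \ref{thm:isometry} is optimal whenever $k\le\sqrt n$. For larger $k$ the identity channel is optimal up to a constant factor. We have not tried to optimize the dependence on $\varepsilon$.
\end{remark}

\end{document}
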